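# Monte-Carlo Tree Search: One Short Proof for MC and DP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman & Domshlak bounded the error probability of Monte-Carlo tree search under MC-backups and under DP-backups. We give a short proof of both bounds. All the sampling noise is placed under a single random concave function, and the errors of the search are bounded by a deterministic induction. The argument also strengthens the bound for MC-backups: its multiplicative factor no longer depends on the accuracy level, and is the same as for DP-backups.

## 1 INTRODUCTION

In online planning for a Markov decision process (MDP), an agent simulates trajectories from its current state until it is interrupted, and then recommends an action. The *simple regret* of the recommendation is the amount by which its value falls short of the optimal value. Monte-Carlo tree search (MCTS) algorithms base the recommendation on action-value estimates. These are maintained either by averaging sampled returns (*MC-backups*) or by Bellman updates in the empirical model (*DP-backups*) [10].

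Feldman & Domshlak [3] compared the two procedures through the algorithms BRUE [2] and MaxBRUE [5]. Their main formal result is a pair of exponential bounds on the probability of a large simple regret. The bound for MC-backups is the harder one, because the averaged returns come from policies that are still being learned, and so are dependent and biased.

The analysis in [2] handles this by propagating tail probabilities up the search graph. At each level it bounds the probability that a return was sampled off the optimal policy, and feeds that bound into a modified Hoeffding–Azuma inequality for biased samples. The proofs for [3] are in a technical report [4], which we could not consult. According to [3], they too treat each sampled return separately, and this is a suspected source of looseness.

Here we propagate the errors themselves. Probability is used in one lemma, and only for centered noise. No inequality for biased samples, conditioning on visit counts, or union bound over time is needed.

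The closest precedent we know for this approach is the analysis of the optimistic planner MDP-GapE by Jonsson et al. [9], which, like that of Jaksch et al. [8], follows time-uniform concentration with deterministic counting. We also borrow Blackwell's line-crossing argument [1], with the choice of line explained by Howard et al. [7], and the union bound over sets of outcomes from Weissman et al. [12]. The separate treatment of overestimation and underestimation is already in [3].

## 2 BACKGROUND

We consider an MDP with horizon $H$ and, as in [2], rewards in $[0,1]$. Each state has at most $K\ge2$ actions, and each action has at most $B\ge2$ outcomes. A *node* $x=s\langle h\rangle$ is a state with $h$ steps to go, and $h$ is its *height*. The root is $x_0=s_0\langle H\rangle$, and a node may have several parents. A node is *terminal* if it has height 0 or no actions.

When a node/action *pair* $(x,a)$ is understood, $P(y)$ and $R(y)$ denote the probability and the reward of its outcome $y$. The optimal values are $V=0$ at terminal nodes, and elsewhere

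$$Q(x,a)=\sum_yP(y)\big(R(y)+V(y)\big),\qquad V(x)=\max_aQ(x,a).$$

The *regret* of $a$ at $x$ is $V(x)-Q(x,a)$.

Each iteration of the search issues a rollout from the root to a terminal node. As in the bounds of [3], every node selects its actions in round-robin order. The pairs on the rollout are then updated, from last to first. An update of $(x,a)$ appends the observed outcome to the pair's list $y_1,\dots,y_m$, and recomputes the estimate $\widehat Q(x,a)$. Actions maximizing $\widehat Q(x,\cdot)$ are called *greedy*, with ties broken by a fixed rule or at random.

- DP (MaxBRUE) sets $\widehat Q(x,a)=\frac1m\sum_i\big(R(y_i)+\max_{a'}\widehat Q(y_i,a')\big)$, where the maximum is 0 at terminal nodes.
- MC (BRUE) sets $\widehat Q(x,a)=\frac1m\sum_i\big(R(y_i)+G_i\big)$. Here $G_i$ is the return of an *estimation rollout* along greedy actions, issued from $y_i$ at the pair's $i$-th update. In the variant $\mathsf{MC_M}$, estimation rollouts draw outcomes from $P$. In $\mathsf{MC_P}$, they draw them from the empirical distributions $\widehat P$ of the lists.

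At nodes with untried actions, any of the usual conventions will do: these actions may be ignored or valued at zero, and an estimation rollout may act at random or stop. After $n\ge1$ iterations, a greedy action at the root is recommended. We denote its regret by $\mathrm{reg}_n$.

Apart from Jensen's and Markov's inequalities, the main argument uses two classical facts.

- *Hoeffding's lemma* [6]. If $X$ has mean zero and lies in an interval of length $w$, then $\mathbb E e^{\lambda X}\le e^{\lambda^2w^2/8}$ for all real $\lambda$.
- *Ville's inequality* [11]. A nonnegative supermartingale that starts at 1 ever reaches $t>0$ with probability at most $1/t$.

## 3 WORST-CASE GUARANTEES

Under the assumption $B,K\gg0$, Propositions 1 and 2 of [3] bound $\mathbb P\{\mathrm{reg}_n\ge\delta\}$, for DP and MC respectively, by

$$K(2BK)^{H-1}\,e^{-\frac{\delta^2n}{4K(BK)^{H-1}H^2}},\tag{1}$$

$$\left(\frac{6B^2K}{\delta^2}\right)^{H-1}(9BK)^{\frac12(H-1)^2}(H-1)!^2\;e^{-\frac{\delta^2n}{2K(9BK)^{H-1}H^2}}.\tag{2}$$

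Bound (2) is printed with an undefined $\Delta$, which we read as $\delta$. If $\Delta$ means the smallest positive regret at the root, that version follows by taking $\delta=\Delta$.

We prove the following, with
$$C=13\sqrt{K(BK)^{H-1}}.$$

**Proposition 1** *For $H\ge2$ and $\delta>0$, DP satisfies*
$$\mathbb P\{\mathrm{reg}_n\ge\delta\}\le C\,e^{-\frac{\delta^2n}{4K(BK)^{H-1}H^2}}.$$

**Proposition 2** *For $H\ge2$ and $\delta>0$, both $\mathsf{MC_M}$ and $\mathsf{MC_P}$ satisfy*
$$\mathbb P\{\mathrm{reg}_n\ge\delta\}\le C\,e^{-\frac{\delta^2n}{2K(9BK)^{H-1}H^2}}.$$

**Recovering the original bounds** The exponents agree with (1) and (2), so we only compare the multiplicative factors. The factor in (1) is at least $C$ when $2^{H-1}\sqrt{K(BK)^{H-1}}\ge13$. This always holds for $H\ge3$, and it holds for $H=2$ once $B,K\ge4$. That is all we need from $B,K\gg0$.

For (2), we may assume $\delta\le H$, since regret never exceeds $H$. Then
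$$\frac{\delta^{H-1}}{(H-1)!}\le\frac{H^{H-1}}{(H-1)!}=\prod_{j=1}^{H-1}\Big(1+\frac1j\Big)^j\le e^{H-1}.$$
As $9BK\ge36$, the factor in (2) is at least $(36B^2K/e^2)^{H-1}\ge(13\sqrt B\,K)^{H-1}\ge C$.

**Horizon one** For $H=1$ the algorithms coincide. If $n\ge K$, each action has at least $n/(2K)$ independent samples. By Hoeffding's inequality for a difference of two means [6], a given action of regret at least $\delta$ is greedy with probability at most $e^{-\delta^2n/(2K)}$. Hence
$$\mathbb P\{\mathrm{reg}_n\ge\delta\}\le Ke^{-\delta^2n/(2K)},$$
and this is trivial for $n<K$.

This gives (1), and it gives (2) with an extra factor $K$. Some correction is necessary, because (2) as printed is false for $H=1$. Let one action pay $3/4$ surely, let the others pay 0 or 1 with equal probability, and take $n=K\ge7$. The regret is then $1/4$ with probability $1-2^{1-K}>e^{-1/32}$.

**Learning by forgetting** For a variant of MC that discards old samples, Proposition 3 of [3] lowers the factor in (2) to $(40BK/\delta^2)^{H-1}(H-1)!^2$. Feldman & Domshlak suspected that this gain mostly reflects looseness in (2). We do not analyze that variant, but Proposition 2 shows that plain MC already meets its bound for $H\ge2$. Indeed, for $\delta\le H$ the lowered factor is at least $10BK\ge C$ if $H=2$, and at least $(5BK)^{H-1}\ge C$ if $H\ge3$.

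## 4 PROOFS

The idea is that an average of $m$ samples has noise of order $\sqrt{1/m}$. Sample sizes shrink by a factor $BK$ per level, so the current errors of a node's children cost a factor
$$b=\sqrt{BK}\ge2.$$
Their errors averaged over the past cost $2b$, because $\int_0^1t^{-1/2}dt=2$. DP pays only the first cost. MC pays both, and $(b+2b)^2=9BK$.

**The noise** At any moment, let $U(x)$ be the value that $x$ reports to its parents. In DP this is $\max_a\widehat Q(x,a)$, or 0 before the first update. In MC it is the expected return of an estimation rollout from $x$, given the current estimates and lists. Put
$$\varepsilon(x)=U(x)-V(x).$$
At height $h$, both $U$ and $V$ lie in $[0,h]$. At terminal nodes, $\varepsilon=0$.

Let the search run forever, so that almost surely every reachable pair is updated infinitely often. For a pair $(x,a)$ of height $h$, define
$$\xi_i=\big[R(y_i)+V(y_i)-Q(x,a)\big]+\big[G_i-U(y_i)\big].$$
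The second bracket is omitted in DP, and in MC it is evaluated at the pair's $i$-th update. Both backups then read
$$m\big(\widehat Q(x,a)-Q(x,a)\big)=\sum_{i\le m}\xi_i+\sum_{i\le m}\varepsilon(y_i),\tag{3}$$
where $\varepsilon(y_i)$ is evaluated at the pair's $m$-th update in DP, and at its $i$-th update in MC.

Let $w_h=h$ in DP and $w_h=2h-1$ in MC. The *noise sums* of the pair are the sequences
$$Z_m=\pm\frac1{w_h}\sum_{i\le m}\xi_i\qquad\text{and}\qquad Z_m=\frac1{\sqrt B}\sum_{i\le m}\big(\mathbf 1[y_i\in Y]-P(Y)\big),$$
with one sum of the second kind for each set $Y$ of the pair's outcomes.

Call $(\eta,\beta)\in[0,\infty)^2$ *valid* if $1+Z_m\le\eta(m+1)+\beta$ for all $m\ge0$ and all noise sums of all reachable pairs. For $z\ge0$, define
$$g(z)=\inf\{\eta+\beta z:(\eta,\beta)\text{ is valid}\}.$$
All increments are at most 1, so $(1,0)$ is valid. Thus $0\le g\le1$. As an infimum of nondecreasing affine functions, $g$ is concave and nondecreasing. By definition,
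$$\frac{1+Z_m}{m+1}\le g\Big(\frac1{m+1}\Big).\tag{4}$$
In particular, $m=0$ gives $g(z)=1$ for $z\ge1$.

Our error bounds will be *mixtures* $f(z)=\int g(\theta z)\,\mu(d\theta)$, each specified by a non-random finite measure $\mu$ on $(0,\infty)$. Mixtures are nonnegative, concave and nondecreasing. The *weight* of $f$ is $\|f\|=\int\sqrt\theta\,\mu(d\theta)$, which is what $f(1)$ would be if $g$ were the square root. Weight is linear in $\mu$, and $\|g\|=1$. The operations
$$Tf(z)=f(BKz),\qquad \bar Tf(z)=\int_0^1f(BKz/t)\,dt$$
take mixtures to mixtures, with $\|Tf\|=b\|f\|$ and $\|\bar Tf\|=2b\|f\|$.

**Lemma 1** *For every mixture $f$ of finite positive weight and all $z,\delta>0$,*
$$\mathbb P\{f(z)\ge\delta\}\le C\,e^{-\delta^2/(\|f\|^2z)}.$$

*Proof.* Put $\kappa=1$ for noise sums of the first kind and $\kappa=B$ for those of the second. Given the history through the pair's preceding update, $y_i$ has law $P$. By Hoeffding's lemma, the $i$-th increment therefore has conditional moment generating function at most $e^{\lambda^2/(8\kappa)}$. For $\xi_i$ in MC, apply the lemma first to the second bracket, given everything before the estimation rollout, and then to the first bracket, using $(h-1)^2+h^2\le w_h^2$.

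It follows that $e^{8\kappa\eta(Z_m-\eta m)}$ is a supermartingale. By Ville's inequality and $8\eta(1-\eta)\le2$,
$$\mathbb P\{\exists m:\ Z_m-\eta m>\eta+\beta-1\}\le e^{-8\kappa\eta(\eta+\beta-1)}\le p^\kappa,\qquad p=e^{2-8\eta\beta}.$$
So a given pair invalidates $(\eta,\beta)$ with probability at most $\min\{1,2p+(2p)^B\}\le4p$. There are at most $K\sum_{d<H}(BK)^d\le\frac43K(BK)^{H-1}$ pairs. Taking $\eta=c/2$ and $\beta=c/(2z)$ gives, for all $c>0$,
$$\mathbb P\{g(z)>c\}\le De^{-2c^2/z},\qquad D=\tfrac{16}3e^2K(BK)^{H-1}.$$
Hence, for every $z>0$,
$$\mathbb E\,e^{g(z)^2/z}\le\int_0^\infty\min\{1,D/t^2\}\,dt=2\sqrt D\le C.$$

Now $f(z)/(\|f\|\sqrt z)$ is the average of $g(\theta z)/\sqrt{\theta z}$ under the probability measure $\sqrt\theta\,\mu(d\theta)/\|f\|$. Since $t\mapsto e^{t^2}$ is convex, $\mathbb E\,e^{f(z)^2/(\|f\|^2z)}\le C$. Markov's inequality concludes the proof. ∎

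**One backup** From here on, the reasoning is deterministic. If $x$ has been updated $N$ times so far, put
$$z(x)=\frac K{N+1}.$$
By round-robin, each action of $x$ has $m\ge\lfloor N/K\rfloor$ samples, so $1/(m+1)\le z(x)$. If some action is untried, then $z(x)\ge1$, and so $g(z(x))=1$.

For a pair with list $y_1,\dots,y_m$, let $k_i$ count the occurrences of $y_i$ among the first $i$ entries, and let $c_i$ count them in the whole list. Each occurrence of a non-terminal $y_i$ comes with an update of $y_i$, and visits through other parents only decrease $z(y_i)$. Thus
$$\begin{aligned}z(y_i)&\le K/k_i&&\text{from the pair's $i$-th update on,}\\ z(y_i)&\le K/c_i&&\text{from the pair's $m$-th update on.}\end{aligned}\tag{5}$$

**Lemma 2** *Let $(x,a)$ have $m\ge1$ samples, let $Z$ be one of its noise sums, and let $f$ be a mixture. Suppose that real numbers $w>0$, $X$ and $\varepsilon_1,\dots,\varepsilon_m$ satisfy $X\le w$ and $mX\le wZ_m+\sum_i\varepsilon_i$.*

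*(a) If $\varepsilon_i\le f(K/c_i)$ for all $i$, then $X\le(wg+Tf)(z(x))$.*

*(b) If $\varepsilon_i\le f(K/k_i)$ for all $i$, then $X\le(wg+\bar Tf)(z(x))$.*

*Proof.* Adding the two inequalities for $X$ and using (4) gives
$$X\le wg(z(x))+\frac1{m+1}\sum_i\varepsilon_i.$$
The sum $\sum_i1/c_i$ is the number of distinct outcomes in the list, which is at most $B$. Since $f(0)\ge0$, Jensen's inequality at the $m+1$ points $0,K/c_1,\dots,K/c_m$ yields
$$\frac1{m+1}\sum_if(K/c_i)\le f\Big(\frac{BK}{m+1}\Big)\le f\big(BKz(x)\big).\tag{6}$$
This proves (a).

For (b), an outcome that occurs $c$ times contributes to $\sum_if(K/k_i)$ the amount
$$\sum_{k=1}^cf(K/k)\le c\int_0^1f\big(K/(ct)\big)\,dt,$$
by monotonicity of $f$. Hence $\sum_if(K/k_i)\le\int_0^1\sum_if\big(K/(c_it)\big)\,dt$. Apply (6) to $f(\cdot/t)$ and integrate. ∎

**Proof of Proposition 1** Let $q_0=0$ and $q_h=hg+Tq_{h-1}$. We show by induction on $h$ that, at all times and at every non-terminal node $x$ of height $h$, we have $|\varepsilon(x)|\le q_h(z(x))$, and greedy actions have regret at most $2q_h(z(x))$.

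If $x$ has an untried action, then $q_h(z(x))\ge h$ and both claims are trivial. Otherwise, (3), (5) and the induction hypothesis let us apply Lemma 2(a) to $X=\pm(\widehat Q(x,a)-Q(x,a))$. This gives $|\widehat Q(x,a)-Q(x,a)|\le q_h(z(x))$ for every $a$, and both claims follow.

At the root we get $\mathrm{reg}_n\le2q_H(K/n)$. Since $h\le b^{h-1}$,
$$\|q_H\|=\sum_{h=1}^Hh\,b^{H-h}\le Hb^{H-1}.$$
Apply Lemma 1 to $2q_H$. ∎

**Proof of Proposition 2** We define mixtures $o_h$, $u_h$ and $r_h$ that bound overestimation, underestimation and regret. Let $(o_1,u_1)=(0,2g)$ for $\mathsf{MC_M}$, and $(o_1,u_1)=(g,g)$ for $\mathsf{MC_P}$. For $h\ge2$, let
$$\begin{aligned}r_h&=2w_hg+\bar T(o_{h-1}+u_{h-1}),\\ o_h&=h\sqrt B\,g+To_{h-1},\\ u_h&=h\sqrt B\,g+Tu_{h-1}+r_h.\end{aligned}$$
We show by induction on $h$ that, at all times and at every non-terminal node $x$ of height $h$, with $z=z(x)$:

(i) if $h\ge2$, greedy actions have regret at most $r_h(z)$;

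(ii) $-u_h(z)\le\varepsilon(x)\le o_h(z)$.

In $\mathsf{MC_M}$, estimation rollouts run in the true MDP, so $U\le V$ everywhere. With this in mind, both claims are trivial when $g(z)=1$. We may therefore assume that all actions of $x$ have been tried.

For $h=1$, (3) and Lemma 2 with $f=0$ give $|\widehat Q(x,a)-Q(x,a)|\le g(z)$ for every $a$. In $\mathsf{MC_P}$ we have $U(x)=\max_a\widehat Q(x,a)$, while in $\mathsf{MC_M}$, $U(x)$ is an average of $Q(x,a)$ over greedy actions. Claim (ii) follows in both cases.

Now let $h\ge2$. By (3), (5), the induction hypothesis and Lemma 2(b), every action $a$ satisfies
$$-(w_hg+\bar Tu_{h-1})(z)\le\widehat Q(x,a)-Q(x,a)\le(w_hg+\bar To_{h-1})(z).$$
The upper bound for a greedy action and the lower bound for an optimal action together give (i).

For (ii), fix a greedy action $a$, and let $W\in[0,h]$ be the expected return of an estimation rollout that starts with $a$. It is the mean of $R+U$ under $P$ in $\mathsf{MC_M}$, and under $\widehat P$ in $\mathsf{MC_P}$. With all quantities at their current values,
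$$W-Q(x,a)=\sum_y\big(\widehat P(y)-P(y)\big)\phi(y)+\frac1m\sum_{i\le m}\varepsilon(y_i),$$
where $\phi=V-U$ in $\mathsf{MC_M}$ and $\phi=R+V$ in $\mathsf{MC_P}$.

In both cases $0\le\phi\le h$. Let $Z$ be the noise sum of the set $Y=\{y:\widehat P(y)>P(y)\}$. The first sum above then has absolute value at most $h\big(\widehat P(Y)-P(Y)\big)=h\sqrt B\,Z_m/m$. By (5), the induction hypothesis and Lemma 2(a),
$$-(h\sqrt B\,g+Tu_{h-1})(z)\le W-Q(x,a)\le(h\sqrt B\,g+To_{h-1})(z).$$
Together with (i), this gives $-u_h(z)\le W-V(x)\le o_h(z)$. Since $U(x)$ is an average of such values $W$, claim (ii) follows.

At the root we get $\mathrm{reg}_n\le r_H(K/n)$, and it remains to bound the weight. The numbers $v_h=\|o_h+u_h\|$ satisfy
$$v_1=2,\qquad v_h=3b\,v_{h-1}+\gamma_h,\qquad\text{where }\gamma_h=4h-2+2h\sqrt B.$$
We have $\gamma_2=6+4\sqrt B\le6b$ and $\gamma_{h+1}\le2\gamma_h$ for $h\ge2$. Hence $\gamma_h\le2(3b)^{h-1}$, and so $v_h\le2h(3b)^{h-1}$. Finally, $4H-2\le6^{H-1}\le(3b)^{H-1}$, which gives
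$$\|r_H\|=4H-2+2b\,v_{H-1}\le\tfrac43H(3b)^{H-1}.$$
Thus $\|r_H\|^2\le2H^2(9BK)^{H-1}$. Apply Lemma 1 to $r_H$. ∎

## REFERENCES

[1] D. Blackwell, 'Large deviations for martingales', in *Festschrift for Lucien Le Cam*, Springer, (1997).

[2] Z. Feldman and C. Domshlak, 'Simple regret optimization in online planning for Markov decision processes', arXiv:1206.3382, (2012). Our description follows this version. Journal version: *JAIR*, **51**, 165–205, (2014).

[3] Z. Feldman and C. Domshlak, 'Monte-Carlo tree search: To MC or to DP?', in *ECAI*, (2014).

[4] Z. Feldman and C. Domshlak, 'Monte-Carlo tree search: To MC or to DP?', Technical Report IE/IS-2014-03, Technion, (2014).

[5] Z. Feldman and C. Domshlak, 'On MABs and separation of concerns in Monte-Carlo planning for MDPs', in *ICAPS*, (2014).

[6] W. Hoeffding, 'Probability inequalities for sums of bounded random variables', *J. Amer. Statist. Assoc.*, **58**, 13–30, (1963).

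[7] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, 'Time-uniform Chernoff bounds via nonnegative supermartingales', *Probability Surveys*, **17**, 257–317, (2020).

[8] T. Jaksch, R. Ortner, and P. Auer, 'Near-optimal regret bounds for reinforcement learning', *JMLR*, **11**, 1563–1600, (2010).

[9] A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent, and M. Valko, 'Planning in Markov decision processes with gap-dependent sample complexity', in *NeurIPS*, (2020).

[10] T. Keller and M. Helmert, 'Trial-based heuristic tree search for finite horizon MDPs', in *ICAPS*, pp. 135–143, (2013).

[11] J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, 1939.

[12] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, 'Inequalities for the $L_1$ deviation of the empirical distribution', Technical Report HPL-2003-97, HP Laboratories, (2003).
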